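# A Square-Root Law for Communication in Real-Time Peer-to-Peer Electricity Markets With Weakly Dependent Shocks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A real-time peer-to-peer (P2P) electricity market must clear with few messages. We determine, up to logarithmic factors, how much communication it needs when costs, capacities and availability may be redrawn in every period. The market has $N$ truthful producers and consumers with convex costs, bounded sizes and bounded marginal prices. They trade on an arbitrary bipartite network, without resale, must-run or power-flow constraints. Shocks follow a mixture of $K$ regimes, each obeying a concentration inequality with constant $\kappa$, as independent clusters of $\kappa$ agents do. We prove that an average of $\tilde O(\kappa K/\varepsilon^2)$ fixed links per agent and $\tilde O(1/\varepsilon)$ message rounds per period bring expected welfare within $\varepsilon N$ of the ex-post optimum of the full network. Neither quantity depends on $N$ or on the topology. Both are optimal up to logarithmic factors in the worst case over this class, the first for small $\varepsilon$ and links chosen before the shocks are seen. We also give an asynchronous online mechanism that knows nothing about the shocks except a bound on $\kappa K$. Over a sufficiently long horizon it attains the same accuracy with $\tilde O(1/\varepsilon)$ times as many links. Power balance, cost recovery and revenue adequacy hold exactly in every period.**

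***Index Terms*—Real-time P2P markets, communication complexity, asynchronous negotiation, concentration of measure, forgetting factor.**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $i,j,n$ | Indices for producers, consumers and all agents. |
| $e=(i,j)$, $\mathcal E$ | A link, and the set of all links. |
| $N,T,R$ | Numbers of agents, periods, and iterations per period. |
| $\Delta$ | Largest number of links at a producer. |
| $\theta$, $x$, $\lambda$ | Type profile, trades and prices. |
| $W$, $W_H$ | Optimal welfare on $\mathcal E$ and on $H\subseteq\mathcal E$. |
| $\pi_n$, $\Pi$, $g_e$ | Individual surplus, total surplus and price gap. |
| $\kappa$, $K$ | Concentration constant and number of regimes. |
| $\alpha$, $\beta$ | Forgetting rate and probing rate. |

We write $a_+=\max\{a,0\}$. The notation $\tilde O$ hides powers of $\ln(\kappa K/\varepsilon)$ only.

## I. INTRODUCTION

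In a P2P electricity market, producers and consumers agree on bilateral trades without a central dispatcher. The number of possible trades can grow with the square of the number of agents, and each trade is negotiated over many rounds. This burden is a recognized obstacle to deployment [2], [3], above all in real-time markets that close within minutes.

Guo *et al.* [1] proposed to let each period benefit from earlier negotiations. In their asynchronous online consensus ADMM, active agents perform one iteration per period and then run a balancing loop. They state a regret bound of order $N^2(1+P)\sqrt T$, where $P$ bounds the total movement of each optimal trade. When renewable output and availability fluctuate in every period, however, $P$ grows linearly in $T$ and the bound is uninformative. Each agent also keeps negotiating with all of its active neighbors. The question behind that work therefore remains: *how many partners and how many rounds does a market need if its optimum never settles?*

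The closest results concern stochastic matching [4]. If the edges of a graph survive independently with probability $p$, a subgraph of bounded degree preserves a $1-\varepsilon$ fraction of the expected maximum matching [5], [6]. Recent work obtains polynomial degree bounds, including for weighted graphs, and a lower bound of order $1/(p\varepsilon)$ [7], [8]. Independent vertex dropouts and arrivals are treated in [9], [10]. Sparse subgraphs are used to shorten distributed algorithms in [11], and concentration of the optimum is used for stochastic vertex cover in [12].

These matching results assume independence, whereas electricity shocks are correlated. Under arbitrary correlation, no subgraph with $O(N)$ links need be nearly optimal [13]. To our knowledge, the cost of correlation between these extremes has not been determined. Table I summarizes the comparison. Our guarantees are additive and concern average degree, so they do not imply the multiplicative guarantees of [5]–[8].

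**TABLE I: Communication requirements and guarantees**

| Work | Uncertainty | Links per agent | Rounds per period | Guarantee |
|---|---|---|---|---|
| Online ADMM [1] | slowly moving optimum | all | one iteration and a balancing loop | regret $O(N^2(1+P)\sqrt T)$ |
| [5]–[8] | independent edges | function of $p,\varepsilon$ | centralized | ratio $1-\varepsilon$ |
| [11] | independent edges | $O(\varepsilon^{-5}/p)$ | $\mathrm{poly}(1/\varepsilon)$ | ratio $0.68-\varepsilon$ |
| Theorem 1 | dependent, known laws | $\tilde O(\kappa K/\varepsilon^2)$ | $\tilde O(1/\varepsilon)$ | loss $O(\varepsilon N)$ |
| Theorem 2 | dependent, unknown laws | $\tilde O(\kappa K/\varepsilon^3)$ | $\tilde O(1/\varepsilon)$ | long-run loss $O(\varepsilon N)$ |
| Theorem 3 | dependent, known laws | $\Omega(\kappa K/\varepsilon^2)$ if chosen in advance | $\Omega(1/\varepsilon)$ | needed for loss $\varepsilon N$ |

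Within the model of Section II, the contributions are as follows.

- We prove a square-root law. With $d$ well-chosen fixed links per agent, the worst-case welfare loss per agent is of order $\sqrt{\kappa K/d}$ for large $d$, up to logarithmic factors. The upper bound holds on every network and is the main result.
- We show that $\tilde O(1/\varepsilon)$ rounds on these links suffice for loss $\varepsilon$ per agent, with exact feasibility and cost recovery. Order $1/\varepsilon$ is necessary even for independent shocks.
- We give a local rule with a forgetting factor by which agents learn whom to call. On any sequence of shocks, it competes with the best sparse network in hindsight.

Several ingredients are borrowed. The main proof uses a conditioning process in the spirit of graph containers [14], the transport form of concentration [15], [16], and a recursion reminiscent of boosting [17]. The learning rule adapts the reweighting of Clarkson [18] and Assadi [19]. The negotiation is a variant of mirror-prox [20], and comparable iteration counts are known for matching [21]. The link lower bound uses the graphs of Alon, Moitra and Sudakov [22].

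Section II sets out the model and Section III the mechanism. Sections IV and V state the upper and lower bounds, and Section VI concludes. The proofs are in the appendices.

## II. REAL-TIME P2P ELECTRICITY MARKET MODEL

### A. Peer-to-Peer Trading

The $N$ agents are divided into producers $\Omega_p$ and consumers $\Omega_c$. They may trade along the links $\mathcal E\subseteq\Omega_p\times\Omega_c$. Link $e$ has a known unit cost $\gamma_e\in[0,1]$, which may represent network use or product differentiation. Agents are non-strategic.

Quantities and marginal prices are scaled to $[0,1]$. In each period, the *type* of agent $n$ consists of a capacity $\overline E_n\in[0,1]$ and a function on $[0,\overline E_n]$. This function is a convex cost $C_i$ for a producer and a concave utility $U_j$ for a consumer. It is nondecreasing, 1-Lipschitz and zero at zero. The profile of all types in period $t$ is $\theta_t$. The sequence of profiles is independent of the mechanism's random choices.

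A trade vector $x\ge0$ is *feasible* if

$$y_n(x):=\sum_{e\ni n}x_e\le\overline E_n\quad\text{for all }n. \tag{1}$$

Both ends of a link use the same $x_e$, so power is balanced.

Asynchrony means that any set of agents may be idle in a period and nobody waits for them. An idle agent sends no messages and stays at its day-ahead schedule, so its real-time capacity is zero. Active agents exchange messages along links in common rounds. By "$d$ links per agent" we mean $dN$ links in total.

### B. Social Welfare Maximization Problem

Social welfare is

$$SW(x;\theta)=\sum_jU_j(y_j(x))-\sum_iC_i(y_i(x))-\sum_e\gamma_ex_e. \tag{2}$$

Let $W_H(\theta)$ be its maximum over feasible trades supported on $H\subseteq\mathcal E$. The benchmark is the ex-post optimum $W=W_{\mathcal E}$. The regret of the executed trades $\hat x_t$ is

$$\mathrm{Reg}(T)=\sum_{t=1}^T\big[W(\theta_t)-SW(\hat x_t;\theta_t)\big].$$

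### C. Prices and Price Gaps

At a price $p\in[0,1]$, the agents' surpluses are

$$\pi_i(p)=\max_{0\le y\le\overline E_i}\{py-C_i(y)\},\qquad \pi_j(p)=\max_{0\le y\le\overline E_j}\{U_j(y)-py\}.$$

They are convex and 1-Lipschitz, with values in $[0,1]$. For $\lambda\in[0,1]^N$ and $e=(i,j)$, define

$$\Pi(\lambda;\theta)=\sum_n\pi_n(\lambda_n),\qquad g_e(\lambda)=(\lambda_j-\lambda_i-\gamma_e)_+.$$

The *gap* $g_e$ is the unit gain from trading on $e$ at these prices. The definition of surplus gives, for every feasible $x$,

$$SW(x;\theta)\le\Pi(\lambda;\theta)+\sum_ex_eg_e(\lambda). \tag{3}$$

Feasibility also implies $x_e\le1$ and $\sum_ex_e\le N/2$.

## III. ASYNCHRONOUS REAL-TIME NEGOTIATION MECHANISM

### A. Negotiation on a Given Set of Links

Let $O$ be the set of links called in the current period. Only active agents, and links of $O$ with two active ends, take part. Let $\ell_n$ be the number of such links at $n$, or 1 if there are none. Put $\chi_n=1$ for producers and $\chi_n=-1$ for consumers, and define

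$$P_n(z,y)=\operatorname*{argmin}_{p\in[0,1]}\big\{\pi_n(p)-\chi_npy+(p-z)^2\big\}.$$

Starting from $x^0_e=1/(\ell_i\ell_j)$ and $z_n^0=1/2$, the agents perform the following updates for $k=1,\dots,R$.

- **Price updates:**
$$p_n^k=P_n\big(z_n^{k-1},y_n(x^{k-1})\big). \tag{4}$$
- **Power updates:**
$$v_e^k=x_e^{k-1}\exp\big((p_j^k-p_i^k-\gamma_e)/2\big),\qquad z_n^k=P_n\big(z_n^{k-1},y_n(v^k)\big). \tag{5}$$
- **Rescaling:**
$$\rho_i^k=\max\{1,y_i(v^k)\},\quad \rho_j^k=\max\Big\{1,\sum_i\frac{v_{ij}^k}{\rho_i^k}\Big\},\quad x_e^k=\frac{v_e^k}{\rho_i^k\rho_j^k}. \tag{6}$$

An iteration takes three rounds, with one number per message. Let $\bar v$ and $\bar p$ be the averages of $v^k$ and $p^k$ over the iterations.

### B. Settlement Process

Each agent computes $m_n=\min\{y_n(\bar v),\overline E_n\}$ and sends two numbers to its partners. The first is $\phi_n=m_n/y_n(\bar v)$. The second is its average cost or utility, $\bar c_i=C_i(m_i)/m_i$ or $\bar c_j=U_j(m_j)/m_j$. Here $0/0=0$. The executed trade is

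$$\hat x_e=\begin{cases}\min\{\phi_i,\phi_j\}\,\bar v_e,&\bar c_j-\bar c_i\ge\gamma_e,\\0,&\text{otherwise.}\end{cases} \tag{7}$$

The consumer pays the producer $(\bar c_i+\bar c_j-\gamma_e)/2$ per unit and also bears the link cost.

Each agent then forms a *closing price*, using

$$\xi_n=\frac2R\Big(\ln\ell_n+\sum_k\ln\rho_n^k\Big). \tag{8}$$

For a producer, $\lambda_i$ is $\min\{1,\bar p_i+\xi_i\}$ rounded up to a multiple of $1/R$. For a consumer, $\lambda_j$ is $\max\{0,\bar p_j-\xi_j\}$ rounded down to such a multiple. Idle producers are assigned price 1 and idle consumers price 0.

### C. Online Selection of Links

When no network has been planned in advance, each producer keeps a weight $w_e$ for each of its links, initially $1/\Delta$. Fix $\alpha,\beta\in(0,1]$. In period $t$, every active producer acts as follows.

1. It calls each of its links independently with probability $\min\{1,w_e\}$. All calls, answered or not, form the set $O_t$.
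2. It negotiates and settles on $O_t$, which yields closing prices $\lambda_t$.
3. It probes each of its links independently with probability $\beta$, asking for the consumer's closing price. Silence counts as price 0. On each probed link it sets
$$w_e\leftarrow2^{\,g_e(\lambda_t)-\alpha}\,w_e. \tag{9}$$

Thus $2^{-\alpha}$ is a forgetting factor, and a link gains weight when it reveals a missed opportunity. Idle producers leave their weights unchanged. A period takes $3R+O(1)$ rounds. With $\beta=1/\Delta$, a producer makes at most one probe per period on average.

## IV. MARKET ANALYSIS

### A. Communication Analysis

We measure the distance between profiles by

$$\operatorname{dist}(\theta,\theta')=\sum_n\max_{p\in[0,1]}|\pi_n(p)-\pi'_n(p)|.$$

This is at most the number of agents whose types differ. A law of $\theta$ is *$\kappa$-concentrated* if every function $f$ that is 1-Lipschitz for this distance satisfies

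$$\ln\mathbb E\exp\big(s(f-\mathbb Ef)\big)\le\kappa Ns^2/8\quad\text{for all real }s. \tag{10}$$

**Assumption 1.** *There are $\kappa$-concentrated laws $\mu_1,\dots,\mu_K$, with $\kappa\ge1$, such that the law of each $\theta_t$ is a mixture of them.*

Suppose that $\theta$ is a function of independent sources, and that changing source $b$ moves $\theta$ by at most $c_b$. The bounded-differences inequality [23] gives (10) whenever $\sum_bc_b^2\le\kappa N$. Independent agents with arbitrary Bernoulli active rates therefore have $\kappa=1$. Independent clusters of at most $\kappa$ agents, with any dependence inside a cluster, are $\kappa$-concentrated.

The regimes represent market-wide conditions such as weather. They need not be observed, and their probabilities may vary with $t$. Nothing is assumed about dependence over time or about the movement of the optimum.

The first lemma describes a single negotiation.

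**Lemma 1.** *For every profile and every $O$, the trades (7) are feasible and give each agent a nonnegative profit. The closing prices have zero gap on $O$ and on all links with an idle end, and*

$$\Pi(\lambda;\theta)\le SW(\hat x;\theta)+\frac NR\Big(3+2\ln\big(1+2|O|/N\big)\Big). \tag{11}$$

*Proof.* See Appendix A. □

The main result is that a sparse fixed set of links is always enough.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Under Assumption 1, for every network and every $\varepsilon\in(0,1/2]$, there is a set $H\subseteq\mathcal E$ with*

$$|H|\le dN,\qquad d=C\,\frac{\kappa K}{\varepsilon^2}\ln^7\frac1\varepsilon, \tag{12}$$

*such that $\mathbb E[W(\theta_t)-W_H(\theta_t)]\le\varepsilon N$ for every $t$. Negotiating on $H$ for $R=O(\varepsilon^{-1}\ln(\kappa K/\varepsilon))$ iterations gives an expected loss of at most $2\varepsilon N$ in every period.*

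*Proof.* See Appendix B. □

The proof works with prices. We reveal a small amount of information about them, after which few links can still have a large gap. Concentration lets us make that information independent of the shocks at little cost in surplus. A recursion of logarithmic depth then handles the exceptional links.

### B. Regret Analysis

The set $H$ in Theorem 1 depends on the laws $\mu_k$. The rule of Section III-C avoids the need to know them. Its next property requires no stochastic assumption.

**Lemma 2.** *Run steps 1 and 3 of Section III-C with any prices $\lambda_t\in\{0,1/L,\dots,1\}^N$ that are determined before the probes of period $t$ are drawn. Suppose that they have zero gap on $O_t$ and on the links of idle producers. Then*

$$\frac1T\sum_t\mathbb E\,g_e(\lambda_t)\le\alpha+\frac{\log_2(2\Delta)}{\beta T}\quad\text{for all }e\in\mathcal E, \tag{13}$$

$$\frac1{NT}\sum_t\mathbb E|O_t|\le\frac2\alpha\Big(\ln(L+1)+\frac1{\beta T}\Big). \tag{14}$$

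*Proof.* See Appendix A. □

**Theorem 2.** *Let $\bar d$ be the right side of (14) with $L=R$. For every sequence of profiles, the online mechanism makes at most $\bar d$ calls per agent and period on average. For every $H\subseteq\mathcal E$,*

$$\frac1{NT}\sum_t\mathbb E\big[W_H(\theta_t)-SW(\hat x_t;\theta_t)\big]\le\frac{3+2\ln(1+2\bar d)}R+\frac{|H|}N\Big(\alpha+\frac{\log_2(2\Delta)}{\beta T}\Big). \tag{15}$$

*Under Assumption 1, take $\varepsilon$ and $d$ as in (12), $\alpha=\varepsilon/d$ and a suitable $R=O(\varepsilon^{-1}\ln(\kappa K/\varepsilon))$. Then, for all $T\ge d\log_2(2\Delta)/(\beta\varepsilon)$,*

$$\mathbb E\,\mathrm{Reg}(T)\le4\varepsilon NT,\qquad \bar d=\tilde O(\kappa K/\varepsilon^3).$$

*Proof.* See Appendix C. □

With $\beta=1/\Delta$, the network affects only the learning time in these guarantees.

### C. Desirable Properties of the Market Mechanism

*1) Market efficiency:* Under Assumption 1, the loss per agent can be made arbitrarily small with average communication per agent that does not grow with the market.

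*2) Incentive compatibility:* As in [1], it is not guaranteed.

*3) Cost recovery:* By Lemma 1, it holds for every agent in every period, including during learning.

*4) Revenue adequacy:* On each link, the consumer's outlay equals the producer's revenue plus the link cost.

## V. LOWER BOUNDS

The following theorem applies even to mechanisms that know the law of the shocks and send messages of unlimited size.

**Theorem 3.**

*(a) For every $A\ge0$ there is $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $1\le\kappa\le\varepsilon^{-A}$ and $K\ge1$. There are arbitrarily large markets satisfying Assumption 1, with profiles i.i.d. over time, in which every random set $H$ that is independent of the current profile and has $\mathbb E[W-W_H]\le\varepsilon N$ satisfies*

$$\mathbb E|H|\ge2^{-15}\kappa KN/\varepsilon^2 .$$

*(b) For every $Q\ge1$ there are arbitrarily large markets, with types independent across agents and periods, in which every feasible mechanism using $Q$ rounds per period has expected loss at least $N/(4Q+12)$ in every period.*

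*Proof.* See Appendix D. □

Part (a) covers predetermined communication networks, as assumed in [1], and any rule that selects links from past data. Part (b) shows that, with fresh shocks, a fixed number of rounds cannot give sublinear regret on all networks.

## VI. CONCLUSION

In the market studied here, the worst-case communication per agent is governed by the target accuracy and the dependence among shocks. Up to logarithmic factors, loss $\varepsilon$ per agent takes $\kappa K/\varepsilon^2$ preselected links per agent and $1/\varepsilon$ rounds, however large the market is.

Some questions remain open. Theorem 1 gives no efficient algorithm for finding its network, and the decentralized rule of Theorem 2 uses $\tilde O(1/\varepsilon)$ times as many links. The link lower bound uses dependent shocks even when $\kappa=1$, so fully independent agents may need fewer links. Choosing links adaptively within a period may also help. Resale and power-flow constraints are outside the model.

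## APPENDIX A
## PROOFS OF THE NEGOTIATION AND LEARNING BOUNDS

### A. Proof of Lemma 1

Idle agents have zero surplus, so sums may be restricted to the participants. Write $|x|=\sum_ex_e$ and

$$\mathcal L(x,p)=\Pi(p)+\sum_ex_e(p_j-p_i-\gamma_e)=\sum_n\big[\pi_n(p_n)-\chi_np_ny_n(x)\big]-\sum_e\gamma_ex_e.$$

Let $\mathrm{kl}(a,b)=a\ln(a/b)-a+b$ and $D_k=\sum_e\mathrm{kl}(v_e^k,x_e^{k-1})$. By construction, $y_n(x^k)\le1$ and $y_n(v^k)\le\exp(1/2)<2$.

*Price updates.* Fix $n$ and $k$, and drop the index $n$. Put $y=y_n(x^{k-1})$ and $y'=y_n(v^k)$, and let $f(p)=\pi(p)-\chi py'$ and $\hat f(p)=\pi(p)-\chi py$. Strong convexity in (4) and (5) gives, for every $q\in[0,1]$,

$$f(z^k)+(z^k-z^{k-1})^2+(q-z^k)^2\le f(q)+(q-z^{k-1})^2,$$

$$\hat f(p^k)+(z^k-p^k)^2\le\hat f(z^k)+(z^k-z^{k-1})^2.$$

Add these and use $|y'-y|\,|p^k-z^k|-(p^k-z^k)^2\le(y'-y)^2/4$. This yields

$$f(p^k)-f(q)\le(q-z^{k-1})^2-(q-z^k)^2+(y'-y)^2/4 .$$

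For $a,b\le2$ we have $\mathrm{kl}(a,b)\ge(a-b)^2/4$. By the log-sum inequality, the last term above is therefore at most $\sum_{e\ni n}\mathrm{kl}(v_e^k,x_e^{k-1})$. Summing over $n$ and $k$ gives, for every $q\in[0,1]^N$,

$$\sum_k\mathcal L(v^k,p^k)\le R\,\mathcal L(\bar v,q)+\frac N4+2\sum_kD_k. \tag{16}$$

*Power updates.* By (5),

$$\mathcal L(v^k,p^k)=\Pi(p^k)+2D_k+2\big(|v^k|-|x^{k-1}|\big).$$

By (6), $|v^k|-|x^k|=\sum_n(\rho_n^k-1)\ge\sum_n\ln\rho_n^k$. Substitute both facts in (16), and use $|x^0|\le N/2$ and the convexity of $\Pi$:

$$\Pi(\bar p)+\frac2R\sum_{k,n}\ln\rho_n^k\le\min_q\mathcal L(\bar v,q)+\frac{5N}{4R}. \tag{17}$$

*Closing prices.* Unrolling (5) and (6) gives

$$0\ge\frac2R\ln x_e^R=\bar p_j-\bar p_i-\gamma_e-\xi_i-\xi_j .$$

The shifted prices thus have zero gap on every participating link. A link also has zero gap whenever its producer has price 1 or its consumer has price 0. This covers clipping and idle agents, and rounding cannot increase a gap.

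Surpluses are 1-Lipschitz, so $\Pi(\lambda)\le\Pi(\bar p)+\sum_n\xi_n+N/R$. Concavity gives $\sum_n\ln\ell_n\le N\ln(1+2|O|/N)$. By (17), inequality (11) follows once we show that $\min_q\mathcal L(\bar v,q)\le SW(\hat x)$.

*Settlement.* Write $y_n=y_n(\bar v)$. If $y_n\le\overline E_n$, choose $q_n\in[0,1]$ to be a subgradient of $C_n$, or a supergradient of $U_n$, at $y_n$. Otherwise choose $q_n=1$ for a producer and $q_n=0$ for a consumer. Then

$$\pi_i(q_i)-q_iy_i=-C_i(m_i)-(y_i-m_i),\qquad\pi_j(q_j)+q_jy_j=U_j(m_j).$$

With $\phi_e=\min\{\phi_i,\phi_j\}$, it follows that

$$\begin{aligned}\mathcal L(\bar v,q)&=\sum_e\bar v_e\big[\phi_j\bar c_j-\phi_i\bar c_i-(1-\phi_i)-\gamma_e\big]\\&\le\sum_e\bar v_e\phi_e(\bar c_j-\bar c_i-\gamma_e)\le\sum_e\hat x_e(\bar c_j-\bar c_i-\gamma_e).\end{aligned} \tag{18}$$

The first inequality uses $(\phi_j-\phi_e)\bar c_j\le1-\phi_i$.

Finally, $y_n(\hat x)\le m_n\le\overline E_n$, so $\hat x$ is feasible. Convexity and concavity give $C_i(y_i(\hat x))\le\bar c_iy_i(\hat x)$ and $U_j(y_j(\hat x))\ge\bar c_jy_j(\hat x)$. The right side of (18) is therefore at most $SW(\hat x)$. Every executed unit earns its producer at least $\bar c_i$ and costs its consumer at most $\bar c_j$, so all profits are nonnegative. □

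### B. Proof of Lemma 2

If $w_e\ge1$ and the producer is active, then $e$ is called, its gap is zero, and its weight cannot rise. Otherwise the weight is unchanged, or is below 1 and at most doubles. Hence $w_e\le2$ at all times, and (9) gives

$$\sum_{t:\ e\text{ probed}}\big(g_e(\lambda_t)-\alpha\big)\le\log_2(2\Delta).$$

Whenever the gap is positive, the producer is active and probes $e$ with probability $\beta$. Taking expectations proves (13).

For (14), condition on the profiles and on the history before period $t$. For a grid vector $p$, let $B(p)$ be the set of links of active producers with $g_e(p)>0$, and let $w(B(p))$ be its total weight. The probability that $O_t$ avoids $B(p)$ is at most $\exp(-w(B(p)))$. Since $O_t$ avoids $B(\lambda_t)$, summing over grid vectors gives

$$\mathbb E\exp\big(w(B(\lambda_t))\big)\le(L+1)^N.$$

Jensen's inequality and $g_e\le1$ now imply $\mathbb E\sum_ew_eg_e(\lambda_t)\le N\ln(L+1)$.

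Let $Y_t$ be the total weight held by active producers at the start of period $t$. Since $2^{g-\alpha}\le1+g-\alpha/2$ for $g,\alpha\in[0,1]$, the expected change in total weight during the period is at most

$$\beta N\ln(L+1)-\tfrac12\alpha\beta\,\mathbb EY_t .$$

The total weight starts at no more than $N$ and stays nonnegative. Summing over $t$ and using $\mathbb E|O_t|\le\mathbb EY_t$ proves (14). □

## APPENDIX B
## PROOF OF THE LINK UPPER BOUND

### A. Preliminaries

Let $R\to\infty$ in Lemma 1. Together with (3) and compactness, this gives

$$W_H(\theta)=\min\big\{\Pi(\lambda;\theta):\lambda\in[0,1]^N,\ g_e(\lambda)=0\text{ for all }e\in H\big\}. \tag{19}$$

We may therefore identify a profile with its surplus functions, which range over a compact metric space. Fix one $\kappa$-concentrated law $\mu$, and let $\theta\sim\mu$.

Let $G$ be an event of positive probability, possibly depending on additional randomness. For 1-Lipschitz $f$ and $s>0$, Jensen's inequality and (10) give

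$$s\big(\mathbb E[f\mid G]-\mathbb Ef\big)\le\kappa Ns^2/8+\ln(1/\mathbb P(G)).$$

Optimize over $s$ and apply Kantorovich–Rubinstein duality, as in [16]. The law of $\theta$ given $G$ can then be coupled with $\mu$ at expected distance at most

$$\sqrt{\tfrac12\kappa N\ln(1/\mathbb P(G))}. \tag{20}$$

We use three definitions.

- A *price rule* is a measurable map $\theta\mapsto\lambda(\theta)\in[0,1]^N$. Its *value* is $J(\lambda)=\mathbb E\,\Pi(\lambda(\theta);\theta)$, which is convex in the rule.
- A *bound* for $\lambda$ is a deterministic $b\in[0,1]^N$ such that, almost surely, $\lambda_i\ge b_i$ for all producers and $\lambda_j\le b_j$ for all consumers. Then $g_e(\lambda)\le g_e(b)$.
- We write $\lambda'\preceq\lambda$ if $\mathbb E(g_e(\lambda')-s)_+\le\mathbb E(g_e(\lambda)-s)_+$ for all $e\in\mathcal E$ and $s\ge0$. This relation is transitive. It preserves upper bounds on a gap, both in mean and almost surely.

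### B. Halving the Gaps of a Bound

**Lemma 3.** *Let $\sigma>0$ and $\sigma^2<\delta\le1$. Let $\lambda$ be a rule with $\mathbb Eg_e(\lambda)\le\sigma^2/4$ for all $e$. Let $b$ be a bound for $\lambda$ with $g_e(b)\le\delta$ on a set $\mathcal G\subseteq\mathcal E$. Then there are a rule $\lambda'\preceq\lambda$, a bound $b'$ for it, and a set $F\subseteq\mathcal G$ such that*

$$J(\lambda')\le J(\lambda)+2\sigma N,\qquad|F|\le\frac{2\kappa N(1+\ln(1/\sigma))}{\sigma^2},$$

*and $g_e(b')\le\delta/2$ on $\mathcal G\setminus F$.*

*Proof.* Put

$$\tau=\frac{\sigma}{\sqrt\delta}\in[\sigma,1),\qquad D=\frac{\kappa(1+\ln(1/\sigma))}{2\sigma^2}.$$

Enlarge the probability space so that it has no atoms. Define the slacks $u_i=\min\{\delta,\lambda_i-b_i\}$ and $u_j=\min\{\delta,b_j-\lambda_j\}$. Since $g_e(b)\le\delta$ on $\mathcal G$,

$$g_e(\lambda)=(g_e(b)-u_i-u_j)_+\quad\text{for }e\in\mathcal G. \tag{21}$$

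*Step 1: A partition.* For an event $G$ of positive probability and $e\in\mathcal G$, set

$$\begin{aligned}a_n(G)&=\min\{s:\mathbb P(u_n\le s\mid G)\ge\tau\},\\ \omega_e(G)&=\big(g_e(b)-a_i(G)-a_j(G)\big)_+,\\ h_e(G)&=\big(\omega_e(G)-\tau^{-2}\,\mathbb E[g_e(\lambda)\mid G]\big)_+ .\end{aligned}$$

Start with the whole space as a single cell. Suppose that, in a cell $G$, some producer $i$ has

$$\sum_{e\in\mathcal G,\ e\ni i}h_e(G)>D\delta. \tag{22}$$

Choose $A\subseteq G\cap\{u_i\le a_i(G)\}$ with $\mathbb P(A\mid G)=\tau$, and split $G$ into $A$ and $G\setminus A$. Continue in both parts.

To count the splits, define for each consumer

$$\Phi_j(G)=\int_0^\delta\min\big\{1,\ \mathbb P(u_j\le s\mid G)/\tau\big\}\,ds\in[0,\delta].$$

By concavity, a split cannot increase the expected integrand at any $s$.

Consider a split at producer $i$ and a link $e=(i,j)\in\mathcal G$ with $\omega_e>0$, where $a$, $\omega$ and $h$ are evaluated at $G$. For $s\in[a_j,a_j+\omega_e]\subseteq[0,\delta]$, the integrand equals 1 before the split. Afterwards its expectation is at most $1-\tau+\mathbb P(u_j\le s\mid A)$. Since $u_i\le a_i$ on $A$, equation (21) gives

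$$\int_{a_j}^{a_j+\omega_e}\mathbb P(u_j\le s\mid A)\,ds\le\mathbb E\big[(g_e(b)-a_i-u_j)_+\mid A\big]\le\frac{\mathbb E[g_e(\lambda)\mid G]}\tau .$$

Consequently,

$$\Phi_j(G)-\tau\Phi_j(A)-(1-\tau)\Phi_j(G\setminus A)\ge\tau h_e(G).$$

The links of $i$ lead to distinct consumers. By (22), each split therefore lowers $\sum_j\Phi_j$ by at least $\tau D\delta$ in conditional expectation. This sum lies in $[0,\delta N]$, so the expected number of splits along a random branch is at most $N/(\tau D)$.

The process thus stops almost surely, in one of countably many cells. Call the random final cell $Z$. Each split adds a nonnegative amount to $\ln(1/\mathbb P(\text{cell}))$. The conditional mean of this amount is the binary entropy of $\tau$, which is at most $\tau(1+\ln(1/\tau))$. Hence

$$\mathbb E\ln\frac1{\mathbb P(Z)}\le\frac{N(1+\ln(1/\sigma))}D=\frac{2\sigma^2N}\kappa. \tag{23}$$

*Step 2: The exceptional links.* Condition (22) fails in every final cell, so $\sum_{e\in\mathcal G}h_e(Z)\le D\delta N$. Let

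$$F=\{e\in\mathcal G:\mathbb Eh_e(Z)>\delta/4\}.$$

Then $|F|\le4DN$, as required. For $e\in\mathcal G\setminus F$,

$$\mathbb E\,\omega_e(Z)\le\frac\delta4+\frac{\sigma^2}{4\tau^2}=\frac\delta2. \tag{24}$$

*Step 3: Truncation.* Put

$$\tilde\lambda_i=\max\{\lambda_i,\ b_i+a_i(Z)\},\qquad\tilde\lambda_j=\min\{\lambda_j,\ b_j-a_j(Z)\}.$$

These prices lie in $[0,1]$, because $u_i\le1-b_i$ and $u_j\le b_j$. No gap increases. Price $n$ changes only if $u_n<a_n(Z)$, which has probability at most $\tau$, and it changes by at most $\delta$. Thus

$$\mathbb E\,\Pi(\tilde\lambda;\theta)\le J(\lambda)+\tau\delta N\le J(\lambda)+\sigma N. \tag{25}$$

*Step 4: Decoupling.* In each final cell, use the coupling (20) to draw a second profile $\theta'$ given $\theta$. The law of $\theta'$ is $\mu$ in every cell, so $\theta'$ is independent of $Z$. By (23) and Jensen's inequality, $\mathbb E\operatorname{dist}(\theta,\theta')\le\sigma N$.

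Define the new rule by $\lambda'(\theta')=\mathbb E[\tilde\lambda\mid\theta']$. Convexity of $\Pi$ in the prices and (25) give

$$J(\lambda')\le\mathbb E\,\Pi(\tilde\lambda;\theta')\le\mathbb E\,\Pi(\tilde\lambda;\theta)+\sigma N\le J(\lambda)+2\sigma N.$$

Each $(g_e-s)_+$ is convex in the prices, and $g_e(\tilde\lambda)\le g_e(\lambda)$. Hence $\lambda'\preceq\lambda$.

Because $Z$ and $\theta'$ are independent, the vector

$$b'_i=b_i+\mathbb Ea_i(Z),\qquad b'_j=b_j-\mathbb Ea_j(Z)$$

is a bound for $\lambda'$. Jensen's inequality gives $g_e(b')\le\mathbb E\,\omega_e(Z)$ on $\mathcal G$, and (24) completes the proof. □

### C. Proof of Theorem 1

Set

$$S=\lceil\log_2(4/\varepsilon)\rceil,\qquad\sigma=\frac\varepsilon{12S^2},\qquad L=\lceil1/\sigma\rceil,$$

$$M=\frac{2S\kappa N(1+\ln(1/\sigma))}{\sigma^2},\qquad M_0=\frac{16N(1+\ln(L+1))}{\sigma^2}.$$

*Localization.* Let $\lambda$ be any rule whose mean gaps are all at most $\sigma^2/4$. Start from the bound $b_i=0$, $b_j=1$ and the set $\mathcal G=\mathcal E$. Apply Lemma 3 with $\delta=1,\frac12,\dots,2^{1-S}$, each time removing the exceptional links from $\mathcal G$. This is allowed because $2^{1-S}>\varepsilon/4>\sigma^2$. We obtain a rule $\lambda'\preceq\lambda$ and a set $F$ with

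$$|F|\le M,\qquad J(\lambda')\le J(\lambda)+2S\sigma N,\qquad g_e(\lambda')\le2^{-S}\ \text{ a.s. for }e\notin F. \tag{26}$$

*The network.* Charge $\nu=\varepsilon N/(2M_0+2SM)$ for each link, and let $H^*$ attain

$$V=\max_{H\subseteq\mathcal E}\big\{\mathbb EW_H-\nu|H|\big\}. \tag{27}$$

**Claim.** *For every $l\in\{0,\dots,S\}$ and every $H\subseteq\mathcal E$, there is a rule $\lambda$ such that:*

1. *$g_e(\lambda)=0$ almost surely for $e\in H$;*
2. *$\mathbb Eg_e(\lambda)\le\sigma^2/4$ for all $e$;*
3. *$g_e(\lambda)\le2^{-S}+2^{-l}$ almost surely for all $e$;*
4. *$J(\lambda)\le V+\nu(|H|+M_0+lM)+(1+2lS)\sigma N$.*

*Base case.* Draw $\theta_1,\dots,\theta_T$ independently from $\mu$ and treat all agents as active. Run steps 1 and 3 of Section III-C with $\beta=1$ and $\alpha=\sigma^2/8$. Let $\lambda_t$ minimize $\Pi(\cdot\,;\theta_t)$ over the vectors in $\{0,1/L,\dots,1\}^N$ that have zero gap on $H\cup O_t$.

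Rounding a minimizer of (19), upward for producers and downward for consumers, shows that

$$\Pi(\lambda_t;\theta_t)\le W_{H\cup O_t}(\theta_t)+\sigma N.$$

Since $O_t$ is independent of $\theta_t$, definition (27) gives

$$\mathbb E\,\Pi(\lambda_t;\theta_t)\le V+\nu\big(|H|+\mathbb E|O_t|\big)+\sigma N.$$

For large $T$, Lemma 2 bounds the time average of every mean gap by $\sigma^2/4$, and that of $\mathbb E|O_t|$ by $M_0$. By convexity, the rule

$$\lambda(\theta)=\frac1T\sum_t\mathbb E[\lambda_t\mid\theta_t=\theta]$$

has properties 1, 2 and 4 with $l=0$. Property 3 holds because gaps never exceed 1.

*Inductive step.* Assume the claim at level $l$ for all sets, and fix $H$. Apply localization to the level-$l$ rule for $H$, obtaining $\lambda'$ and $F$. Since $\preceq$ preserves bounds on gaps, $\lambda'$ still has properties 1–3 at level $l$. Let $\lambda''$ be the level-$l$ rule for $H\cup F$, and put

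$$\lambda=\tfrac12(\lambda'+\lambda'').$$

Properties 1 and 2 follow from convexity of the gaps. On $F$ the gap of $\lambda''$ is zero, and outside $F$ the gap of $\lambda'$ is at most $2^{-S}$. In both cases,

$$g_e(\lambda)\le\tfrac12\big(2^{-S}+2^{-S}+2^{-l}\big)=2^{-S}+2^{-l-1}.$$

By (26), both $\lambda'$ and $\lambda''$ satisfy property 4 for $H$ at level $l+1$, and hence so does their average. This proves the claim.

*Conclusion.* Take $l=S$ and $H=\varnothing$. All gaps are at most $2^{1-S}$, so (3) gives

$$\mathbb EW\le V+\nu(M_0+SM)+(1+2S^2)\sigma N+2^{-S}N\le V+\varepsilon N.$$

Equivalently,

$$\mathbb E[W-W_{H^*}]+\nu|H^*|\le\varepsilon N.$$

Both terms on the left are nonnegative. The loss is therefore at most $\varepsilon N$, and

$$|H^*|\le2M_0+2SM=O\big(\kappa N\varepsilon^{-2}\ln^7(1/\varepsilon)\big).$$

Now let $H$ be the union of these sets for $\mu_1,\dots,\mu_K$. It satisfies (12). Adding links cannot lower the optimal welfare, so its loss is at most $\varepsilon N$ under each regime and hence under every mixture.

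Finally, by (3) and Lemma 1, negotiation on $H$ falls short of $W_H$ by at most $N(3+2\ln(1+2d))/R$. This is at most $\varepsilon N$ for some $R=O(\varepsilon^{-1}\ln(\kappa K/\varepsilon))$. □

## APPENDIX C
## PROOF OF THE REGRET UPPER BOUND

By Lemma 1, the closing prices meet the conditions of Lemma 2 with $L=R$. This gives the bound on calls. By (3) and $x_e\le1$,

$$W_H(\theta_t)\le\Pi(\lambda_t;\theta_t)+\sum_{e\in H}g_e(\lambda_t).$$

Bound the first term by (11) and average over $t$. Inequalities (13) and (14), with concavity of the logarithm, give (15).

Under Assumption 1, take $H$ from Theorem 1. For the stated $\alpha$ and $T$, the last term of (15) is at most $2\varepsilon$, and

$$\bar d\le\frac{2d}\varepsilon\big(1+\ln(R+1)\big).$$

If $R$ is a sufficiently large constant multiple of $\varepsilon^{-1}\ln(\kappa K/\varepsilon)$, the first term of (15) is at most $\varepsilon$. Replacing $W_H$ by $W$ costs a further $\varepsilon$. □

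## APPENDIX D
## PROOF OF THE LOWER BOUNDS

### A. Links

A matching is *induced* if no other edge joins two of its endpoints. Alon, Moitra and Sudakov [22] prove the following. For every $\eta>0$ there is an integer $c$ such that, for $m=c^n$ with even $n\to\infty$, some graph on $m$ vertices has $(1-o(1))\binom m2$ edges partitioned into at most $m^{1+\eta}$ induced matchings.

Starting from a smaller $\eta$ and passing to a random subset of vertices extends this to all large $m$. Take the bipartite double cover, cut its induced matchings into pieces of exactly $r$ edges, and delete the at most $rm^{1+\eta}$ leftover edges. For all large $m$ and all $1\le r\le m^{1-2\eta}$, this gives a bipartite graph $B$ with $m$ vertices on each side and at least $m^2/2$ edges, partitioned into induced matchings of size $r$.

Choose

$$m=\Big\lfloor\frac\kappa{(32\varepsilon)^2}\Big\rfloor,\qquad r=\lceil8\varepsilon m\rceil,\qquad\eta=\frac1{4(A+2)}.$$

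For small $\varepsilon_0$, the number $m$ is large, $m\ge2^{-11}\kappa/\varepsilon^2$, and $r\le16\varepsilon m\le\sqrt\varepsilon\,m$. Since $m\le\varepsilon^{-A-2}$, we have $r\le m^{1-2\eta}$, so $B$ exists.

For each $u\in\{0,1\}^K$, create a group of $m$ producers and a group of $m$ consumers, so that $N=2^{K+1}m$. Whenever $u'$ is obtained from $u$ by changing coordinate $k$ from 0 to 1, join producer group $u$ to consumer group $u'$ by a copy of $B$. Call this a copy in direction $k$. All link costs are zero.

In regime $k$, each of the $2^{K-1}$ copies in direction $k$ independently selects one of its matchings uniformly. The endpoints of the selected matchings have capacity 1, with marginal cost 0 for producers and marginal utility 1 for consumers. All other agents have capacity 0. Changing one selection changes at most $4r$ types, and

$$2^{K-1}(4r)^2=4Nr^2/m\le\kappa N.$$

Each regime is therefore $\kappa$-concentrated. Draw the regime uniformly and afresh in each period.

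In regime $k$, producers with positive capacity have $k$-th coordinate 0 and consumers with positive capacity have $k$-th coordinate 1. No link in another direction joins two such agents. Since the selected matchings are induced, they contain all usable links. Hence

$$W=2^{K-1}r=\frac{Nr}{4m}\ge2\varepsilon N.$$

Each copy has at least $m^2/(2r)$ matchings, so a given link is usable with probability at most $2r/(Km^2)$. If $H$ is independent of the profile and loses at most $\varepsilon N$, then

$$\frac{2r}{Km^2}\,\mathbb E|H|\ge\mathbb EW_H\ge\frac{Nr}{8m}.$$

Thus $\mathbb E|H|\ge KmN/16\ge2^{-15}\kappa KN/\varepsilon^2$. Disjoint copies of the market, with a common regime and independent selections, make $N$ arbitrarily large. □

### B. Rounds

Let $m=\lfloor Q/2\rfloor+1$. Take a path of agents $0,1,\dots,2m$ with unit capacities and zero link costs. Odd agents are consumers with marginal utility 1, and even agents are producers. Producer $0$ has marginal cost $1/2$. Producer $2m$ has marginal cost 0 or 1 with equal probability, drawn afresh in each period. The other producers have zero cost.

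Let $x$ be the quantity sold by producer $0$. Since $2m>Q$, it is independent of the current cost of producer $2m$.

- If that cost is 0, then $W=m$ and $SW\le m-x/2$.
- If that cost is 1, then $W=m-1/2$ and $SW\le m-1+x/2$.

The expected loss is therefore at least $\frac14\mathbb E[x+(1-x)]=\frac14$. The path has at most $Q+3$ agents, and disjoint independent copies give the result. □
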